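# The least heterogeneity that makes a strongly coupled excitable network oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations show that resting FitzHugh–Nagumo neurons can oscillate together when their electrical synapses are made random. We determine how much disorder this takes for independent Gaussian weights, in the mean-field limit followed by the limit of large mean coupling $J$. The cells belong to an explicit class containing the one simulated by Hermann and Touboul. The threshold is $\sigma_c\sim J/\sqrt{3\log J}$. Below it, the time-averaged oscillation of the mean voltage vanishes for all initial laws supported in a fixed ball. In a window above it, suitably skewed and arbitrarily small perturbations of rest start synchronized oscillations of finite amplitude that last forever. They are driven by a fraction $J^{-3/2+o(1)}$ of the cells, those with negative total conductance, while the voltage variance tends to zero.

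---

Disorder in the connections of a network can create rhythms that the homogeneous network does not have. Hermann and Touboul [1] described this effect in two settings:

(i) firing-rate networks, whose mean-field solutions are Gaussian;

(ii) FitzHugh–Nagumo (FN) networks with Gaussian electrical synapses, studied through simulations and a closure in which the voltage variance is a parameter.

The second setting has remained poorly understood. Tessone, Zanette and Toral [2] observed that repulsive links induce global firing of excitable rotators, and traced it to differences between cells in the number of such links; see [3] for FN units. Rigorous results on oscillating FN networks concern homogeneous coupling, either with noise [4] or in the strong-coupling limit [5]. The mean-field theorem of Cabana and Touboul [6] allows random state-dependent interactions, but needs bounded interactions, noise and short times. We know of no proof of the transition in (ii), and of no bound on the disorder it requires.

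In this Letter we find the exact threshold in (ii) at strong coupling. We prove a lower bound on the disorder, and then construct oscillations that attain it. The construction holds for all times, although the mean-field equation is not Markovian.

Measuring the voltage from the inflection point of the cubic, the network of [1] reads

$$
\dot u^i=F(u^i,w^i)+I+\sum_{j=1}^N J_{ij}(u^j-u^i),\qquad \dot w^i=a(bu^i-w^i),\tag{1}
$$

with $F(u,w)=\gamma u-u^3-w$. The weights are $J_{ij}=J/N+\sigma G_{ij}/\sqrt N$, where the $G_{ij}$ are independent standard Gaussians. Initial conditions are i.i.d., bounded and independent of $G$. We assume throughout that

$$
0<a<\gamma,\qquad a+b\ge2\gamma,\qquad I<-I_*,\tag{2}
$$

where $I_*=(b-\gamma)u_*+u_*^3$ and $u_*=\sqrt{(\gamma-a)/3}$. The current that a resting cell lacks in order to oscillate is $\lambda_c=-I_*-I$. The cell of [1] has $\gamma=1$, $a=0.4$, $b=2$, $I=-1.5$. It satisfies (2), with $\lambda_c\approx0.963$.

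Since $b>\gamma$, an isolated cell receiving a constant current $i$ has a single equilibrium $P_i$. The following fact is of a classical type [7].

**Lemma 1.** *If $|i|\ge I_*$, then $P_i$ is globally asymptotically stable. If $|i|<I_*$, it is a repeller and every other orbit tends to a periodic orbit.*

*Proof.* Orbits are bounded, the determinant at $P_i$ is positive, and the trace is positive exactly when $|i|<I_*$. By the Poincaré–Bendixson theorem and symmetry, it suffices to exclude cycles for $i\le-I_*$.

Write the equilibrium voltage as $-c/3$, and put $\alpha=a-\gamma+c^2/3\ge0$. Then $z=u+c/3$ solves the Liénard equation $\ddot z+\Phi'(z)\dot z+\Psi'(z)=0$, with
$$\Phi=\alpha z-cz^2+z^3,\qquad \Psi'=a\big(\Phi+(b-a)z\big),$$
and $z\Psi'(z)>0$ for $z\neq0$. By Filippov's criterion [8], a cycle requires $z_1<0<z_2$ with $\Phi(z_1)=\Phi(z_2)$ and $\Psi(z_1)=\Psi(z_2)$.

With $S=z_1+z_2$, the first equality reads $z_1z_2=\alpha-cS+S^2$. Hence $0<S<c$ and $\alpha<S(c-S)$. It also gives
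$$\frac{\Psi(z_2)-\Psi(z_1)}{a(z_2-z_1)}=\alpha\Big(\frac c3-S\Big)+\frac{a+b-2\gamma}{2}S+\frac{S^2(2c-S)}4 .$$
This is positive for $S\le c/3$. For $S>c/3$ it is at least $S(c^2/3-5cS/6+3S^2/4)>0$. ∎

To write the mean-field equation, take a probability space generated by $(u_0,w_0)$ and an independent sequence of standard Gaussians. Sending an orthonormal basis of $L^2$ to this sequence defines a linear isometry $\mathcal G$. Its values are jointly Gaussian and independent of $(u_0,w_0)$. The equation is

$$
\dot u=F(u,w)+I-k(u-m)+\sigma\xi,\qquad \dot w=a(bu-w),\tag{3}
$$

where $m=\mathbb Eu$, $k=J+\sigma\mathcal G1$ and $\xi_t=\mathcal G(u_t-m_t)$. Thus the *total conductance* $k$ has law $\mathcal N(J,\sigma^2)$. The process $\xi$ is centered Gaussian, has the covariance of $u$, and is independent of $k$. We write $q=\operatorname{Var}u$, and $\|\cdot\|$ for the $L^2$ norm.

**Proposition 2.** *Equation (3) has a solution with locally bounded moments of all orders. As $N\to\infty$, the empirical mean and variance of the voltages in (1) converge almost surely to $m$ and $q$, locally uniformly in time.*

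*Proof.* The network is (3) on the uniform space $\{1,\dots,N\}$, with $\mathcal G=G/\sqrt N$. In both cases the coupling is $-ku+\mathcal Lu$, where $\mathcal Lu=k\mathbb Eu+\sigma\mathcal G(u-\mathbb Eu)$ is bounded on $L^2$, almost surely uniformly in $N$.

Take two solutions with the same initial data and residuals $e,\tilde e$ in the voltage equation. We have $(u^3-\tilde u^3)(u-\tilde u)\ge(u-\tilde u)^4/4$. So their difference $(\delta,\omega)$ satisfies, for every $R>0$,
$$\frac{d}{dt}\Big(\|\delta\|^2+\frac{\|\omega\|^2}{ab}\Big)\le(C+2R)\|\delta\|^2+2\mathbb E[k^2;k<-R]+\|e-\tilde e\|^2 .$$
The middle term has Gaussian decay in $R$, after $N\to\infty$ in the case of the network. By Gronwall's lemma, $\sup_{[0,T]}\|\delta\|$ tends to zero with $\int_0^T\|e-\tilde e\|^2$.

Define $u^n$ by evaluating $\mathcal Lu^n$ at the last multiple of $1/n$. Testing the equation with $u^n$ and then with $\dot u^n$ bounds $\sup\|u^n\|$ and $\int_0^T\|\dot u^n\|^2$ uniformly in $n$. The integrated squared residual is therefore $O(n^{-2})$, and $u^n$ converges to a solution. Its moments are finite because the forcing is Gaussian and the damping cubic.

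Run the same scheme in the network, replacing $\mathbb Eu^n$ by its mean-field value. We use Yang's theorem [9, Theorem 5.4]. It concerns vectors built from i.i.d. Gaussian inputs by finitely many multiplications by $G/\sqrt N$ and measurable coordinatewise maps of polynomial growth. Their empirical moments converge almost surely to those obtained by treating the products as centered Gaussians, independent of the inputs, with covariances given by the inner products of the vectors multiplied. This is the rule defining $\mathcal G$. The network scheme thus has the limiting moments of $u^n$ and limiting integrated squared residual $O(n^{-2})$. Let $N$, $n$ and $R$ tend to infinity in turn. ∎

In [1] the rest state is described as stable for weak disorder. This does not survive the limit $N\to\infty$, as is suggested by the unbounded limiting spectrum of random Laplacians [10].

**Proposition 3.** *Let $J$ and $\sigma>0$ be arbitrary. If the initial law has a bounded density, then $\liminf_{T\to\infty}\frac1T\int_0^Tq\,dt>0$.*

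*Proof.* Let $E=u^2+w^2/(ab)$. The cubic damping gives $\frac d{dt}\mathbb EE\le C-c\,\mathbb EE$, so $q$ is bounded and $|m|\le M$ for some $M$. Freeze $(k,\xi)$. Along the resulting planar flow, $\dot E\le-cE+C(1+k^2+\xi^2)$. Given $k$, the image of the initial support therefore has expected area at most $C(1+k^2)$ at all times. By Liouville's formula,
$$\mathbb E\Big[\exp\int_0^T(\gamma-a-k-3u^2)\,dt\ \Big|\ k\Big]\le C(1+k^2).$$
Use Jensen's inequality, $(u-m)^2\ge u^2/2-M^2$ and Fatou's lemma. The lower limit is at least $\mathbb E\big((\gamma-a-k)/6-M^2\big)_+>0$. ∎

The collective transition must therefore be read on the mean voltage. We measure its oscillation by
$$A(t)=\max_{[t,t+1]}m-\min_{[t,t+1]}m.$$
The relevant measure of disorder turns out to be

$$
\Lambda=J\,\mathbb E\sqrt{k_-},\qquad k_-=\max(-k,0).\tag{4}
$$

A cell with $k<0$ is repelled from the mean and settles near $\pm\sqrt{|k|}$. The other cells feel it through a conductance of order $J$, so $\Lambda$ is the largest current that such cells can supply. It increases with $\sigma$. As $s=J/\sigma\to\infty$, Laplace's method gives $\Lambda\sim J^{3/2}s^{-2}e^{-s^2/2}/\sqrt8$.

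**Theorem 4.** *Assume (2). Let $J\to\infty$ with $\sigma=\sigma(J)>0$ such that $\Lambda\to\lambda\in[0,\infty)$, and let the initial law be supported in a fixed ball.*

*(a) The network is synchronized: $\sup_{t\ge1}q(t)\le J^{-1/2+o(1)}$.*

*(b) If $\lambda<\lambda_c$, then $\limsup_{T\to\infty}\frac1T\int_0^TA\,dt\to0$, uniformly over initial laws.*

*(c) Fix an initial law with $\mathbb P(u_0=m_0)=0$, and put $\beta=\mathbb E\operatorname{sign}(u_0-m_0)$. Then $(m,\mathbb Ew)$ converges locally uniformly to the orbit of an isolated cell with current $I+\lambda\beta$.*

*(d) Suppose in addition that $|I+\lambda\beta|<I_*$ and that the initial mean is not $P_{I+\lambda\beta}$. Then there is $A_0>0$ such that, for all large $J$, $A(t)\ge A_0$ for every $t\ge0$.*

For every $\lambda>\lambda_c$, some $\beta\in(0,1)$ satisfies $|I+\lambda\beta|<I_*$. Start at the rest state $P_I$. Raise the voltage by $\varepsilon(1-\beta)$ with probability $(1+\beta)/2$, and lower it by $\varepsilon(1+\beta)$ otherwise. Part (d) applies to this law for every $\varepsilon>0$. The bound (b) is thus sharp, and the threshold $\Lambda=\lambda_c$ is

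$$
\frac{J^2}{\sigma_c^2}=3\log J-2\log\log J-\log(72\lambda_c^2)+o(1).\tag{5}
$$

We now prove the theorem. Constants and $o(1)$ terms are uniform in time, but may depend on a window length $L$ fixed in advance. Until the end of the proof of (b), they depend on the initial law only through the ball.

Put $K=J^{0.9}$ and $K_1=J(\log J)^{-1/4}$. Since $\Lambda$ is bounded, $s^2\ge(3-o(1))\log J$. Hence $\sigma/K_1\to0$ and, for fixed $p\ge0$,

$$
\mathbb E[(K_1-k)^p;\,k\le K_1]\le J^{p-3/2+o(1)},\qquad \mathbb P(k\le J/2)\le J^{-3/8+o(1)}.\tag{6}
$$

The deviations $x=u-m$ and $y=w-\mathbb Ew$ satisfy $\dot y=a(bx-y)$ and

$$
\dot x=(\gamma-k)x-(u^3-m^3)-y+\sigma\xi+r,\qquad r=3mq+\mathbb Ex^3+\mathbb E[(k-J)x].\tag{7}
$$

Multiply by $x$ and average. We use $x(u^3-m^3)\ge x^4/4$, then $(K_1-k)_+x^2-x^4/4\le(K_1-k)_+^2$, and $|\mathbb E[x\xi]|\le q$. With (6), this gives
$$\dot q\le-K_1q+\|y\|^2+J^{1/2+o(1)}.$$
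Also $\|y_t\|\le C+b\sup_{[0,t]}\sqrt q$. So $q$ and $\|y\|$ are bounded, and $q\le Ce^{-K_1t}+J^{-1/2+o(1)}$. This proves (a). It also gives

$$
\sigma\sqrt q\le\rho(t)+J^{0.76},\qquad\int_0^\infty\rho\,dt=o(1),\tag{8}
$$

where $\rho=C\sigma e^{-K_1t/2}$. The term $\rho$ can be dropped for $t\ge t_1:=J^{-0.95}$.

The next step reduces the population to a single cell. Define
$$D=\{-J\le k<-K\},\qquad \ell=-k,\qquad h(t)=J\,\mathbb E[x_t;D].$$
Let $\nu$ be the measure $J\sqrt\ell\,\mathbf 1_D\,d\mathbb P$. By (6) and the Gaussian tail beyond $-J$, its mass is $\lambda+o(1)$. Note that $h=\int x/\sqrt\ell\,d\nu$.

**Lemma 5.** *There is a pair $(U,W)$, confined to a fixed ball $B$ and within $o(1)$ of $(m,\mathbb Ew)$, such that*

$$
\dot U=F(U,W)+I+h+e,\qquad\dot W=a(bU-W),\tag{9}
$$

*with $|e|\le Ce^{-Kt/2}+o(1)$. Moreover $|h|\le C$, and $\mathbb E[x^6+y^6\mid k]\le C\ell^3$ on $D$.*

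*Proof.* Work up to the first time at which $|m|+\mathbb E|x|^3=\sqrt J$. Let $X,Y$ be the $L^6$ norms of $x,y$ conditionally on $k$. By (7) and (8),
$$\dot X\le(\gamma-k)X-X^3/4+Y+3\rho+J^{0.8},\qquad Y_t\le C+b\sup_{[0,t]}X.$$
For $k>K$ we use the linear damping. For $k\le K$, the function $X-3\int_0^t\rho$ decreases whenever $X>C\big(\sqrt{k_-}+J^{0.3}+(\sup X)^{1/3}\big)$. We obtain

$$
\begin{aligned}
&X\le Ce^{-Kt/2}+o(1),\quad Y\le C &&(k>K),\\
&X+Y\le C\sqrt{K+k_-} &&(k\le K).
\end{aligned}\tag{10}
$$

By (6), $\mathbb E|x|^3\le J^{o(1)}$. Also $|h|\le C$.

Put $Z=\mathbb E[1/k;k>K]$ and $\pi=\mathbf 1_{k>K}/(Zk)$. By (6), $JZ\to1$ and $\|\pi-1\|\to0$. Thus $U=\mathbb E[\pi u]$ and $W=\mathbb E[\pi w]$ are within $o(1)$ of $m$ and $\mathbb Ew$. Since $\mathbb E[\pi\xi]=0$ and $\mathbb Ex=0$, equation (3) gives exactly
$$\dot U=F(U,W)+I-3U\,\mathbb E[\pi(u-U)^2]-\mathbb E[\pi(u-U)^3]+Z^{-1}\mathbb E[x;k\le K].$$
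By (10), the two central moments are $O(e^{-Kt/2})+o(1)$. The last term is $h+o(1)$: cells with $|k|\le K$ contribute at most $J\sqrt K\,J^{-3/2+o(1)}=o(1)$, and those with $k<-J$ are negligible.

The term containing the second moment is dissipative, so
$$\tfrac12\tfrac d{dt}\big(U^2+W^2/(ab)\big)\le\gamma U^2-U^4+C|U|-W^2/b.$$
Hence $U$, $W$ and $m$ are bounded independently of $J$, and the stopping time is infinite. ∎

Fix $M$ with $|m|\le M$. It remains to understand the current $h$, and hence the cells of $D$.

Equations (6), (7) and (10) give $\|\dot x\|\le CJ$. By (8) and Dudley's entropy bound, for $t\ge t_1$,
$$\mathbb E\sup_{[t,t+L]}\sigma|\xi|\le CJ^{0.76}\sqrt{\log J}.$$
On $D$ we also have $\mathbb E[\sup_{[t,t+L]}|w|\mid k]\le C\sqrt J$, for all $t\ge0$. Call a cell *quiet* on a window if $\sigma|\xi|+|w|\le J^{0.8}$ there. On each window $[t,t+L]$ with $t\ge t_1$, all cells are quiet outside a set of $\nu$-measure $o(1)$.

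A quiet cell satisfies
$$\dot u=\ell(u-m)-u^3+\gamma u+o(\ell).$$
For fixed $\varepsilon>0$, $|u|$ grows at speed at least $\ell/2$ when $M+1\le|u|\le(1-\varepsilon)\sqrt\ell$. It decreases at speed at least $c_\varepsilon|u|^3$ when $|u|\ge(1+\varepsilon)\sqrt\ell$. Call a cell *committed* if $|u|\ge M+1$. While it is quiet, a committed cell stays committed and keeps its sign. After a time $\tau=J^{-0.4}$ it has $u/\sqrt\ell=\pm1+o(1)$.

Define
$$n(t)=\nu(|u_t|<M+1),\qquad H(t)=\int\operatorname{sign}(u_t)\mathbf 1_{|u_t|\ge M+1}\,d\nu.$$
For $t\ge t_1$ and $t+\tau\le t'\le t+L$, we claim that

$$
n(t+L)\le n(t)+o(1),\qquad |h(t')-H(t)|\le C\big(n(t)-n(t+L)\big)_+^{1/2}+o(1).\tag{11}
$$

The first inequality holds because quiet cells stay committed. For the second, quiet cells committed at $t$ contribute their sign to $h(t')$, up to $o(1)$. Quiet cells uncommitted at $t+L$ were uncommitted throughout and contribute $o(1)$. The remaining cells have measure at most $n(t)-n(t+L)+o(1)$, and we apply the Cauchy–Schwarz inequality with $\int x^2/\ell\,d\nu\le C$.

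*Proof of (b).* The currents $I+H(t)$ lie in a compact subset of $(-\infty,-I_*)$. Given $\varepsilon>0$, Lemma 1 provides $L$ such that, for these currents, orbits starting in $B$ are within $\varepsilon$ of equilibrium after time $L-1$.

Since $n$ is bounded, $n(t)-n(t+L)$ has time average zero. Its negative part is $o(1)$, so its positive part has upper time average $o(1)$. By (11), outside a set of times $t$ of upper density $o(1)$, we have $h=H(t)+o(1)$ on $[t+\tau,t+L]$. For these $t$, equation (9) and Gronwall's lemma give $A(t+L-1)\le2\varepsilon+o(1)$. For the other $t$ we use $A\le2M$. ∎

*Proof of (c).* By (9), $m=m_0+o(1)$ on $[0,t_1+\tau]$. Fix $\varepsilon\in(0,1/2)$. By (8), outside a set of $\nu$-measure $o(1)$ we have $\int_0^{t_1}\sigma|\xi|<\varepsilon$ and $\sup_{[0,1]}|w|\le J^{0.8}$, and the cell is quiet on $[t_1,1]$.

During $[0,t_1+\tau]$, the drift other than $\sigma\xi$ exceeds $\varepsilon\ell/2$ when $m_0+\varepsilon\le u\le M+1$. A cell with $u_0>m_0+2\varepsilon$ is therefore above $m_0+\varepsilon$ at time $t_1$. It is committed, with positive sign, at time $t_1+\tau$. Cells with $u_0<m_0-2\varepsilon$ behave symmetrically.

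Let $\varepsilon\to0$. Outside a set of $\nu$-measure $o(1)$, each cell commits with the sign of $u_0-m_0$. Since $u_0$ is independent of $k$, (11) gives $h=\lambda\beta+o(1)$ on $[3\tau,L]$, for every $L$. Now apply Gronwall's lemma to (9). ∎

With the finite-time picture established, we turn to infinite times. The field $\xi$ is unbounded, so cells of $D$ may eventually change sign, and we have no mixing estimate for $\xi$. We use instead an order property. A cell of $D$ solves
$$\dot u=(\ell+\gamma)u-u^3-w+f,\qquad \dot w=a(bu-w),$$
with $f=\sigma\xi-\ell m+I$. Compare two solutions $u,\tilde u$ whose forcings differ by $\Delta(t)\in[J^{0.62},J^{1.5}]$. Their difference $(\delta,\omega)$ obeys
$$\dot\delta=(\ell+\gamma-Q)\delta-\omega+\Delta,\qquad Q=u^2+u\tilde u+\tilde u^2\ge\delta^2/4 .$$
The rectangle $\mathcal R=\{|\delta|\le J^{0.6},\ |\omega|\le bJ^{0.6}\}$ is forward invariant, because the cubic term dominates at $|\delta|=J^{0.6}$. Inside $\mathcal R$,

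$$
\dot\delta\ge(\ell+\gamma-Q)\delta+J^{0.61}.\tag{12}
$$

In particular, $\delta\ge0$ is preserved, however large the common forcing and however long the time.

**Lemma 6.** *Fix $c>0$. If $m\le-c$ on $[t,t']$, with $t\ge t_1$, then $\nu(u_t\ge0>u_{t'})=o(1)$, uniformly in $t$ and $t'$. The mirror statement holds if $m\ge c$.*

*Proof.* Condition on $k$. Let $\mathcal E$ be the set of continuous forcings for which the solution starting at the origin at time $t$ has nonnegative voltage at $t'$. The equation is odd, so $\mathbb P(\sigma\xi\in\mathcal E)\ge1/2$.

Borell's inequality [11] states that, for a centered Gaussian process with standard deviations at most $s_0$, the uniform $R$-neighbourhood of a set of probability at least $1/2$ has probability at least $1-e^{-R^2/2s_0^2}$. Here $s_0=J^{0.76}$. So with probability $1-o(1)$, some $\zeta\in\mathcal E$ is within $J^{0.8}$ of $\sigma\xi$ on all of $[t,t']$. Then $f-\zeta\in[cK/2,CJ]$.

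By Lemma 5, $(u_t,w_t)\in\mathcal R$ with probability $1-o(1)$. If also $u_t\ge0$, then (12) keeps the cell above the solution forced by $\zeta$. Hence $u_{t'}\ge0$. ∎

**Lemma 7.** *In the setting of (d), if $T\ge3$ and $h\ge\lambda_c$ on $[1,T]$, then $n(T)=o(1)$, uniformly in $T$.*

*Proof.* Let $p=\mathbb P(D)$ and $\chi=\mathcal G(\mathbf 1_D-p)/\sqrt{p(1-p)}$. This is a standard Gaussian, independent of $k$. Its covariance with $\sigma\xi_t$ is
$$g(t)=\frac{\sigma h(t)}{J\sqrt{p(1-p)}}.$$
Since $\lambda>0$, we have $\sigma=J^{1-o(1)}$. By (6) and (8), $J^{0.74}\le g\le J^{0.76}$ on $[1,T]$.

Write $\sigma\xi=\zeta+\chi g$, so that $\chi$ is independent of $(\zeta,k,u_0,w_0)$. Freeze these four variables, and let $(u^\theta,w^\theta)$ be the trajectory for $\chi=\theta$. Let $\Theta$ be the set of $\theta\in[-\log J,\log J]$ such that:

(i) $|u^\theta-\operatorname{sign}(u_0-m_0)\sqrt\ell|\le\sqrt\ell/10$ on $[1,2]$, and $|w_1^\theta|\le bJ^{0.6}/2$;

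(ii) $|u^\theta|<M+1$ on $[T-1,T]$.

Suppose that $\theta,\theta'\in\Theta$ and $\theta'-\theta\ge J^{-0.1}$. Then (12) applies to $\delta=u^{\theta'}-u^\theta$ from time 1. On $[1,2]$ we have $Q>\ell+\gamma$, so $\dot\delta\ge J^{0.61}$ while $\delta<0$. Thus $\delta(2)\ge0$, and $\delta$ stays nonnegative. On $[T-1,T]$ we have $Q<\ell$, so $\delta(T)\ge J^{0.61}$. This contradicts (ii).

Hence $\Theta$ has diameter at most $J^{-0.1}$, and the event $\chi\in\Theta$ has conditional probability at most $J^{-0.1}$. Outside a set of $\nu$-measure $o(1)$, a cell satisfies (i) by the proof of (c) and Lemma 5, has $|\chi|\le\log J$, and is quiet on $[T-1,T]$. If such a cell is uncommitted at $T$, then $\chi\in\Theta$. ∎

*Proof of (d).* By Lemma 1 at the currents $\pm I_*$, and by (9), we can choose $L_0,c,\eta>0$ with $|I+\lambda\beta|<I_*-4\eta$ and the following property. If $I+h$ stays within $3\eta$ of $-I_*$ for a time $L_0$, then $m\le-c$ at the end of that time. The mirror statement holds near $I_*$.

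Let $T_*$ be the first time after 1 at which $|I+h|=I_*-\eta$. By the proof of (c), $T_*\to\infty$. On $[1,T_*]$ we have $h>\lambda_c$, so Lemma 7 gives $n=o(1)$ on $[3,T_*]$. Apply (11) at $t-1$ and at $t$. For every fixed $L$, we get

$$
h(t')=h(t)+o(1)=\int\operatorname{sign}(u_t)\,d\nu+o(1)\qquad(4\le t\le T_*,\ \ t\le t'\le t+L).\tag{13}
$$

Suppose that $T_*<\infty$ and $I+h(T_*)=-I_*+\eta$. Let $t_0$ be the last earlier time at which $I+h=-I_*+3\eta$; it exceeds 4 for large $J$. By (13), $T_*>t_0+L_0$ and $h(t_0+L_0)=h(t_0)+o(1)$. On $[t_0+L_0,T_*]$ we have $m\le-c$. Lemma 6 and (13) then give $h(T_*)\ge h(t_0)-o(1)$, contradicting $h(T_*)=h(t_0)-2\eta$. The mirror argument excludes the upper boundary. So $T_*=\infty$, and (13) holds for all $t\ge4$.

For $|i|\le I_*-\eta$, the equilibria $P_i$ repel uniformly. Hence, for every small $d>0$, there is $L_1$ such that an orbit starting at distance at least $d$ from $P_i$ is at distance at least $2d$ after time $L_1$. By (c), we can choose $d$ so that $(U,W)$ is at distance at least $d$ from $P_{I+h}$ at time 4. By (9), (13) and induction, the same holds at every time $4+jL_1$.

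On each interval $[4+jL_1,\,5+(j+1)L_1]$, the pair $(U,W)$ is thus within $o(1)$ of an orbit from a compact family of nonstationary single-cell orbits. The voltage of such an orbit is nonconstant on every unit interval. Compactness gives a lower bound on $A(t)$ for $t\ge4$, and (c) gives one for $t\le4$. ∎

We have shown that, at strong coupling, the disorder needed for synchronized oscillations in the FN network of [1] is a vanishing fraction of the mean coupling, and that (5) cannot be lowered. The mechanism differs from the Gaussian closure of [1]. That closure acts through the voltage variance, which tends to zero here. The current comes instead from a fraction $J^{-3/2+o(1)}$ of the cells, in line with the role that [2] attributes to the diversity of repulsive inputs. These cells also keep the rhythm alive. By Lemma 6, whenever the current approaches the edge of the oscillatory range, their changes of sign can only move it back inside, up to a vanishing error. Unlike the weak-diversity effect of [12], the phenomenon does not require cells close to threshold.

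Several questions remain. Theorem 4 takes $N\to\infty$ before $J\to\infty$, so it does not cover the value $J=1.5$ simulated in [1], and Proposition 2 transfers it to finite networks only on bounded time intervals. We prove sustained oscillation, but not exact periodicity. We also leave open the regime $\Lambda\to\infty$. Finally, the driving cells reach voltages of order $J^{1/2-o(1)}$, which is a feature of unbounded Gaussian conductances. Finding the threshold for weights whose total conductance is bounded below is a natural next problem.
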